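# A SHORT PROOF OF THE SAMPLING THEOREM FOR IRREDUCIBLE BANDLIMITED SURFACES

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampling theorem of Zou and Jacob concerns a surface given as the zero set of an irreducible trigonometric polynomial of minimal bandwidth $\Lambda$. It states that $|\Lambda|-1$ independent, noiseless random samples determine the surface with probability one. We give a short proof from Gauss's lemma, the implicit function theorem and Fubini's theorem. The surface may be singular or disconnected. The sampling distributions need only give zero mass to submanifolds of codimension two, as the uniform distribution does. The same argument gives the almost sure rank of the feature matrix when a union of irreducible surfaces is sampled component by component. For rectangular bandwidths, it also gives the kernel interpolation formula on an irreducible surface.

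***Index Terms*—** sampling; trigonometric polynomial; union of surfaces; kernel

## 1. INTRODUCTION

A surface modeled as the zero set of a bandlimited function $\psi$ can be recovered by linear algebra, since each sample imposes one linear equation on the Fourier coefficients of $\psi$. The main theorem of Zou and Jacob [1, Proposition 1] says that on an irreducible surface, random samples almost surely supply independent equations until only the scale of $\psi$ is left free. The difficulty is that irreducibility is a property of a complex polynomial, while the samples lie in a real zero set. One has to rule out that an unrelated function vanishes on a part of that set of positive probability.

The aim of this note is to settle that point by elementary means. The proof has two steps. **(a)** If $\psi$ does not divide $f$, then any chosen variable can be eliminated from $\psi=f=0$. Differentiating the resulting equations gives two with independent gradients, so the common zeros have codimension at least two. **(b)** If the sample equations are dependent, then one sample solves an equation determined by the others. By (a), this has probability zero unless the others already determine $\psi$.

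The theorem was announced in [2] and is restated for uniform samples in [3, Proposition 4], within a theory of minimal polynomials. The closest general result is that of Pauwels, Putinar and Lasserre [4, Sec. 4], for irreducible real algebraic sets of any codimension. It uses the existence of regular points and the Zariski density of regular patches, for which the authors invoke the analytic Nullstellensatz and flatness of completion. Cifuentes and Parrilo [5] treat algebraically generic samples. The short induction in [6] treats a connected analytic patch, but assumes linear independence of the functions on that patch, which is the difficulty here. The link between divisibility and the size of a zero set on the torus is known from the theory of toral polynomials [7], [8, Proposition 2.2]. It is therefore the proof of (a) that we offer, not the fact.

Our proof builds on two known devices: elimination by Gauss's lemma, as for plane curves in [9, Sec. 1.6], and Mityagin's use of a lowest nonvanishing derivative [10]. Step (b) rearranges the usual induction on the number of samples. Combining these simplifies the argument in three ways. **(i)** No Nullstellensatz, algebraic dimension theory or theory of minimal polynomials is used. **(ii)** Singular points and connected components need no separate treatment. **(iii)** No parametrization of the surface or product of surfaces is needed, and there is no induction on dimension or sample size. This comparison rests on the main text of [3] and the proof outline in [4]; we have not examined the appendices of [3].

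## 2. BACKGROUND

Let $n\ge2$. For a finite set $\Gamma\subset\mathbb Z^n$, let $\mathcal B_\Gamma$ be the space of trigonometric polynomials

$$f(\mathbf x)=\sum_{\mathbf k\in\Gamma}a_{\mathbf k}\exp(j2\pi\mathbf k^T\mathbf x),\qquad a_{\mathbf k}\in\mathbb C. \tag{1}$$

With $z_l=\exp(j2\pi x_l)$, each such function is a monomial $\mathbf z^{\mathbf k}$, $\mathbf k\in\mathbb Z^n$, times a polynomial in $\mathbf z$. Divisibility always refers to the ring of all trigonometric polynomials, unless another ring is named. This ring has no zero divisors. Hence, in a product of nonzero factors, the highest exponents of $z_l$ add, and so do the lowest.

The surface defined by $\psi$ is

$$\mathcal X[\psi]=\{\mathbf x\in[0,1)^n:\psi(\mathbf x)=0\}. \tag{2}$$

As in [2, 3], $\psi$ is *irreducible* if it is a monomial times an irreducible polynomial $p\in\mathbb C[\mathbf z]$. We take $p$ not to be a monomial, since otherwise there are no zeros.

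We say that $\psi$ has *bandwidth* $\Lambda$ if $\psi\in\mathcal B_\Lambda$ and, in each coordinate, the frequencies present in $\psi$ attain the largest and the smallest value occurring in $\Lambda$. Both the Fourier support of $\psi$ and the smallest rectangle containing it qualify. Larger frequency sets are treated in Section 3.2.

A random point is *diffuse* if it lies in any given smooth $(n-2)$-dimensional submanifold of $\mathbb R^n$ with probability zero. Such submanifolds have zero $(n-1)$-dimensional Hausdorff measure. Thus a uniform sample of a surface is diffuse, and so is a sample with any density with respect to surface area. For $n=2$, diffuse just means that the distribution has no atoms.

We use two textbook facts.

- *Gauss's lemma* [11, Ch. IV]. Let $p\in\mathbb C[\mathbf z]$ be irreducible and involve $z_l$, and let $F$ be the field of rational functions in the other variables. Then $p$ is irreducible in $F[z_l]$. If it divides $q\in\mathbb C[\mathbf z]$ in $F[z_l]$, then it divides $q$ in $\mathbb C[\mathbf z]$.
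- *The implicit function theorem.* For smooth real functions $u,v$ on $\mathbb R^n$, the set
$$\mathcal M(u,v)=\{\mathbf y: u(\mathbf y)=v(\mathbf y)=0,\ \ \nabla u(\mathbf y),\nabla v(\mathbf y)\text{ linearly independent}\} \tag{3}$$
is a smooth submanifold of dimension $n-2$, possibly empty.

## 3. SURFACE RECOVERY FROM SAMPLES

For samples $\mathbf X=(\mathbf x_1,\dots,\mathbf x_N)$, the feature matrix $\Phi_\Gamma(\mathbf X)$ has $i$-th column $[\exp(j2\pi\mathbf k^T\mathbf x_i)]_{\mathbf k\in\Gamma}$. Its left null space consists of the coefficient vectors of those $f\in\mathcal B_\Gamma$ that vanish at all the samples. If one column is a linear combination of some others, then every $f\in\mathcal B_\Gamma$ that vanishes at those other samples also vanishes at that one.

For samples on $\mathcal X[\psi]$, the null space of $\Phi_\Lambda(\mathbf X)$ contains the coefficients of $\psi$. So $\psi$ is determined up to a scalar, and with it the surface, when

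$$\operatorname{rank}\Phi_\Lambda(\mathbf X)=|\Lambda|-1. \tag{4}$$

### 3.1. Recovery of an irreducible surface

This subsection contains the whole proof of the sampling theorem. We begin with step (a).

**Lemma 1:** *Let $\psi$ be irreducible, and let $f$ be a trigonometric polynomial not divisible by $\psi$. Then the set $Z$ of their common zeros is covered by countably many smooth $(n-2)$-dimensional submanifolds. In particular, $f$ is almost surely nonzero at a diffuse sample of $\mathcal X[\psi]$.*

*Proof.* We first find, for each $l$, a nonzero real trigonometric polynomial $r_l$ that vanishes on $Z$ and does not depend on $x_l$. Write $\psi$ and $f$ as monomials times polynomials $p$ and $q$, where $p$ is irreducible and does not divide $q$. If $p$ does not involve $z_l$, take $r_l=|p|^2$. Otherwise $p$ and $q$ are coprime in $F[z_l]$ by Gauss's lemma, so $\alpha p+\beta q=1$ for some $\alpha,\beta\in F[z_l]$. Clearing denominators gives $ap+bq=h$ with $a,b,h\in\mathbb C[\mathbf z]$, where $h$ is nonzero and free of $z_l$. Take $r_l=|h|^2$.

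Now let $\mathbf y\in Z$. Since $r_l$ is analytic and not identically zero, some partial derivative of $r_l$ is nonzero at $\mathbf y$. Take one of lowest order. This order is positive, because $r_l(\mathbf y)=0$. Omitting one differentiation leaves a partial derivative $u_l$ of $r_l$, possibly $r_l$ itself, with

$$u_l(\mathbf y)=0,\qquad \nabla u_l(\mathbf y)\neq0,\qquad \partial_lu_l\equiv0. \tag{5}$$

Choose $l$ with $\partial_lu_1(\mathbf y)\ne0$. By (5), $\nabla u_l(\mathbf y)$ is nonzero and has $l$-th entry zero, so it is linearly independent of $\nabla u_1(\mathbf y)$. Thus $\mathbf y\in\mathcal M(u_1,u_l)$. The functions $r_1,\dots,r_n$ have only countably many partial derivatives, so countably many sets of the form (3) cover $Z$. ∎

Step (b) now gives the theorem.

**Proposition 1 (sampling theorem):** *Let $\psi$ be irreducible with bandwidth $\Lambda$, and let $\mathbf x_1,\dots,\mathbf x_N$ be independent diffuse samples of $\mathcal X[\psi]$. If $N\ge|\Lambda|-1$, then (4) holds with probability one, and the samples determine $\mathcal X[\psi]$ uniquely.*

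*Proof.* The only multiples of $\psi$ in $\mathcal B_\Lambda$ are scalar multiples. Indeed, extreme exponents add and $\psi$ already attains those of $\Lambda$, so $\psi g\in\mathcal B_\Lambda$ forces $g$ to be constant.

Let $E_i$ be the event that column $i$ is a linear combination of the other columns, and that those columns have rank less than $|\Lambda|-1$. It is a Borel event, being defined by ranks of continuous matrices. Fix all samples except $\mathbf x_i$. If their columns have rank less than $|\Lambda|-1$, choose $f\in\mathcal B_\Lambda$ that vanishes at them and is not a scalar multiple of $\psi$. Then $\psi$ does not divide $f$. The event $E_i$ requires $f(\mathbf x_i)=0$, which has probability zero by Lemma 1. By independence and Fubini's theorem, $\Pr(E_i)=0$.

If $\operatorname{rank}\Phi_\Lambda(\mathbf X)<|\Lambda|-1\le N$, the columns are dependent and some $E_i$ occurs. So the rank is almost surely at least $|\Lambda|-1$. It is never larger, because $\psi$ vanishes at the samples. ∎

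The count is sharp, since (4) needs at least $|\Lambda|-1$ columns. The samples need not be identically distributed, and they may all come from one small patch of the surface.

### 3.2. Larger bandwidths and unions of surfaces

The same argument covers the setting of [1, Proposition 2]. Let $\psi=\psi_1\cdots\psi_M$, where the factors are irreducible and none divides another. For $S\subseteq\{1,\dots,M\}$, let $\psi_S=\prod_{m\in S}\psi_m$, with $\psi_\emptyset=1$. Let $\Lambda_S$ be the smallest rectangle containing the frequencies of $\psi_S$, and put $\Gamma\ominus\Lambda=\{\mathbf k\in\mathbb Z^n:\mathbf k+\Lambda\subseteq\Gamma\}$. The following formula has the form of the rank formulas of Rado [12] and Lovász [13] for points chosen from subspaces. We prove it directly.

**Proposition 2:** *Draw $N_m$ diffuse samples on $\mathcal X[\psi_m]$ for each $m$, all independently. Let $\Gamma$ be finite, and let $d(S)$ be the dimension of the space of multiples of $\psi_S$ in $\mathcal B_\Gamma$. With probability one,*

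$$\operatorname{rank}\Phi_\Gamma(\mathbf X)=\min_S\Big(|\Gamma|-d(S)+\sum_{m\notin S}N_m\Big). \tag{6}$$

*If $\Gamma$ is a rectangle, then $d(S)=|\Gamma\ominus\Lambda_S|$.*

*Proof.* For any $S$, the multiples of $\psi_S$ vanish at the samples drawn on the components in $S$. Those columns therefore have rank at most $|\Gamma|-d(S)$, and each remaining column adds at most one. This proves "$\le$", for arbitrary sample positions.

For the converse, consider an index $i$, with $\mathbf x_i$ drawn on $\mathcal X[\psi_m]$, and a set $J$ of other indices. Almost surely:

$(\ast)$ if column $i$ is in the span of the columns in $J$, then $\psi_m$ divides every $f\in\mathcal B_\Gamma$ that vanishes at the samples in $J$.

To see this, fix the samples in $J$. If some such $f$ is not divisible by $\psi_m$, fix one; Lemma 1 gives $f(\mathbf x_i)\ne0$ almost surely, so column $i$ is not in the span. Fubini's theorem applies as before. There are finitely many pairs $(i,J)$, so we may assume $(\ast)$ for all of them.

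Let $R$ be the set of columns that occur with nonzero coefficient in some linear relation among the columns. Let $S$ be the set of components on which a sample in $R$ was drawn. Each column in $R$ is in the span of the other columns in $R$. By $(\ast)$ and unique factorization, $\psi_S$ divides every $f\in\mathcal B_\Gamma$ that vanishes at the samples in $R$. Hence these columns have rank at least $|\Gamma|-d(S)$. Each column outside $R$ adds one to the rank, and there are at least $\sum_{m\notin S}N_m$ of them. This proves "$\ge$".

Finally, let $\Gamma$ be a rectangle. Since extreme exponents add, $\psi_Sg\in\mathcal B_\Gamma$ holds exactly when $g\in\mathcal B_{\Gamma\ominus\Lambda_S}$. Multiplication by $\psi_S$ is injective, so $d(S)=|\Gamma\ominus\Lambda_S|$. ∎

For an irreducible $\psi$ of bandwidth $\Lambda$ and a rectangle $\Gamma\supseteq\Lambda$, this reads

$$\operatorname{rank}\Phi_\Gamma(\mathbf X)=\min\big(N,\ |\Gamma|-|\Gamma\ominus\Lambda|\big)\quad\text{almost surely}. \tag{7}$$

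In [1, Proposition 2], the value $|\Gamma|-|\Gamma\ominus\Lambda|$ is stated for arbitrary points. In that generality it is only an upper bound, as $N=1$ shows. Formula (6) says when random samples attain it.

For a union, take $\Gamma=\Lambda=\Lambda_{\{1,\dots,M\}}$. Then $d(S)=|\Lambda_T|$, where $T$ is the complement of $S$. So (4) holds almost surely if and only if

$$\sum_{m\in T}N_m\ge|\Lambda_T|-1\qquad\text{for every }T\subseteq\{1,\dots,M\}. \tag{8}$$

## 4. LEARNING FUNCTIONS ON SURFACES

The interpolation formula of [1, Proposition 3] follows from (7). Let $D_\Gamma(\mathbf x)=\sum_{\mathbf k\in\Gamma}\exp(j2\pi\mathbf k^T\mathbf x)$ be the Dirichlet kernel.

**Proposition 3:** *Let $\psi$ be irreducible with bandwidth $\Lambda$, and let $\Gamma\supseteq\Lambda$ be a rectangle. Take $P=|\Gamma|-|\Gamma\ominus\Lambda|$ independent diffuse samples of $\mathcal X[\psi]$. With probability one, the matrix $\mathbf K=[D_\Gamma(\mathbf x_i-\mathbf x_l)]_{i,l}$ is invertible, and for all $f\in\mathcal B_\Gamma$ and $\mathbf x\in\mathcal X[\psi]$,*

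$$f(\mathbf x)=\sum_{l=1}^Pw_lD_\Gamma(\mathbf x-\mathbf x_l),\qquad \mathbf w=\mathbf K^{-1}[f(\mathbf x_1),\dots,f(\mathbf x_P)]^T. \tag{9}$$

*Proof.* By (7), the $P$ columns of $\Phi=\Phi_\Gamma(\mathbf X)$ are almost surely independent, so $\mathbf K=\Phi^T\overline\Phi$ is invertible. The functions in $\mathcal B_\Gamma$ that vanish at the samples then form a space of dimension $|\Gamma\ominus\Lambda|$. It contains the multiples of $\psi$ in $\mathcal B_\Gamma$, which form a space of the same dimension, so the two coincide. The difference of the two sides of (9) lies in $\mathcal B_\Gamma$ and vanishes at the samples. It is thus a multiple of $\psi$ and vanishes on $\mathcal X[\psi]$. ∎

## 5. RESULTS

### 5.1. Sample counts for curves

For $0<t<2$, the function $\cos2\pi x_1+\cos2\pi x_2-t$ defines a smooth curve of bandwidth $3\times3$. It is irreducible: the associated polynomial $z_2z_1^2+(z_2^2-2tz_2+1)z_1+z_2$ has coprime coefficients as a quadratic in $z_1$, and its discriminant

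$$(z_2^2-2(t+1)z_2+1)(z_2^2-2(t-1)z_2+1)$$

has a simple root, so it is not a square. Eight independent diffuse samples almost surely determine this curve, and $13^2-11^2=48$ determine on it every function of bandwidth $13\times13$. Both counts match the experiments in [1].

The criterion in [2, Theorem 4] for a union asks for (8) only on single components and on the whole union. This agrees with (8) for $M\le2$, but is insufficient for $M=3$. Take three of the curves above with distinct values of $t$, and let $(N_1,N_2,N_3)=(8,8,32)$. Each curve has at least $8$ samples, and the total is $48=7^2-1$. Yet $S=\{3\}$ in (6) bounds the rank by $49-25+16=40$.

### 5.2. Role of the hypotheses

The zero set must be large enough to carry a diffuse sample, as the word "surface" implicitly requires in [1]. The irreducible function $2-z_1-z_2$ has just one zero in $[0,1)^2$, and no number of samples gives (4).

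The count $|\Gamma\ominus\Lambda|$ needs a condition on the shape of $\Gamma$. For $\psi=1+z_1$ and $\Gamma=\{0,1,3\}\times\{0\}$, the feature matrix has rank one, although $|\Gamma|-|\Gamma\ominus\Lambda|=2$. Formula (6), stated with $d(S)$, remains valid.

## 6. CONCLUSION

We proved the sampling theorem for irreducible bandlimited surfaces for all independent diffuse samples. Eliminating one variable at a time yields two equations with independent gradients at every common zero, and leaving out one sample turns this into the rank condition. The same two steps give the rank formula for unions and, for rectangular bandwidths, the interpolation formula. All results concern exact samples; stability under noise is not addressed.
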